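\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\tG}{\tilde G}
\newcommand{\tR}{\tilde R}
\newcommand{\ii}{\mathrm{i}}

\title{Attaining Expected Motif Counts with a Single Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected motif counts are used to test and to train graph generative models, but an expectation need not be close to any possible outcome. We prove that every model with independent links, dense or sparse, generates one graph that has the expected counts of all motifs up to a given size, to within the influence of a constant number of links. This error is optimal, and we determine the probability of drawing such a graph up to a constant factor. The proof is a local normal law for polynomial statistics that makes no assumption on their covariance matrix. We also show that $\Theta(1/\varepsilon)$ latent states, or dimensions of a bilinear decoder, are necessary and sufficient to match the motif densities of every graphon to within $\varepsilon$.
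\end{abstract}

\section{Introduction and Problem Definition}

Let $G=(V,E)$ be an undirected graph with $N$ nodes. For a small template graph $\mu$, the \textbf{motif count} $\phi_\mu(G)$ is the number of instances of $\mu$ in $G$. Many generative models decode a latent variable $\bz$ into a weighted graph $\tG_{\bz}$ of link probabilities and then draw the links independently. Schulte~\cite{schulte} showed that, given $\bz$, the expected count of a motif is obtained by counting it in $\tG_{\bz}$. But $\tG_{\bz}$ is in general not a graph that the model can output. We call a possible output \textbf{representative} if all of its small motif counts are close to their expectations.

{\em Our problem is to determine how closely a single graph can match all the expected motif counts of a model, and how often the model produces such a graph.} Write $L_\mu$ for the largest expected number of instances of $\mu$ through a given nonempty set of links (Section~3). A random sample has error $O(\sqrt{E[\phi_\mu]\,L_\mu})$. We show that, for every matrix of link probabilities, some graph has error $O(L_\mu)$ for all motifs of bounded size at once, and that rejection sampling finds one in expected polynomial time. For instance, if the expected degrees are bounded, then all connected motif counts can be matched to within a constant, although they may fluctuate by order $\sqrt N$.

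There are two obstacles. The possible count vectors do not fill out a convex set, because motif counts satisfy nonlinear identities. Also, a central limit theorem is too coarse: the target window has vanishing probability, and the covariance matrix of the counts can be nearly singular on many different scales. The argument has three steps.

\begin{enumerate}
\item We bound the cumulants of any linear combination of motif counts in terms of its true variance, however much cancellation there is.
\item We fix most of the randomness so that the combination becomes almost linear. This shows that its characteristic function decays faster than any power of its variance, up to the frequency of a single link.
\item These estimates are uniform over all linear combinations. Fourier inversion therefore gives a joint normal law at the scale of a single link.
\end{enumerate}

The result bears on both applications discussed in~\cite{schulte}. (1)~In significance testing, motifs are often compared with null graphs that preserve the counts of smaller motifs~\cite{milo}. Such graphs can be sampled, to within the error above, from any model with independent links that has the right expectations. (2)~In moment matching~\cite{zahirnia}, a decoded graph $\tG_{\bz}$ that fits the counts in expectation also generates graphs that fit them.

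Earlier work treats linear statistics, special motifs, or homogeneous models. For linear statistics, rounding with the error of boundedly many variables is classical~\cite{starr,beck}. Heuristics for representative instances of uncertain graphs target degrees and triangles~\cite{parchas,song}. In the Erd\H{o}s--R\'enyi model $G(N,p)$, graphs with exactly the expected three-node counts are the \emph{proportional graphs} of Janson and Kratochv\'il~\cite{janson}; see~\cite{schein} for recent work on realizing three-node counts exactly. Sah, Sawhney and Zhu~\cite{ssz} prove a joint local limit theorem for subgraph counts in $G(N,p)$ with $p$ fixed, and deduce existence results for proportional graphs. For that model their theorem resolves individual integers, which ours does not. For arbitrary link probabilities and motifs, we know of no earlier bound below the error of a random sample.

\section{Graph Distributions with Independent Links}

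A \textbf{weighted graph} $\tG=(V,\tR)$ assigns a probability $\tR(u,v)\in[0,1]$ to each unordered pair of distinct nodes. A sample from $\tG$ includes each link independently with this probability. A \textbf{mixture model} draws $\bz$ from a prior and then samples from $\tG_{\bz}$.

In a \textbf{graphon model}, $\bz=(z_u)_{u\in V}$ consists of i.i.d.\ node embeddings, and $\tR_{\bz}(u,v)=W(z_u,z_v)$ for a symmetric measurable decoder $W$. It is a \textbf{$q$-block model} if the embeddings take at most $q$ values. Every exchangeable distribution over infinite graphs is a mixture of graphon models~\cite{orbanz}.

A mixture of the empty graph and the complete graph has no representative. So we consider expectations given $\bz$ in Section~4, and expectations given $W$ in Section~5.

\section{Motifs and Their Influence}

A \textbf{motif} $\mu$ of arity $k$ consists of two disjoint sets $M_1,M_0$ of pairs from $\{1,\dots,k\}$, not both empty. They list the required links and the forbidden links. This covers induced and non-induced subgraphs. The motif is \textbf{connected} if $M_1$ connects all $k$ positions. Put
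\[
\mu(\tG,\bv)=\prod_{ab\in M_1}\tR(v_a,v_b)\prod_{ab\in M_0}\bigl(1-\tR(v_a,v_b)\bigr),
\qquad
\phi_\mu(\tG)=\sum_{\bv}\mu(\tG,\bv),
\]
where $\bv$ ranges over $k$-tuples of distinct nodes. An ordinary graph is a weighted graph with weights $0$ and $1$. Because the nodes are distinct, the factors refer to different links, and we have the identity $E[\phi_\mu\mid\bz]=\phi_\mu(\tG_{\bz})$ of~\cite{schulte}.

Let $S(\bv)=\{v_av_b:ab\in M_1\cup M_0\}$ be the set of node pairs that $\bv$ constrains. For a set $U$ of node pairs and $x\in\{0,1\}^U$, let $\tG^{x}$ be $\tG$ with the weights on $U$ replaced by $x$. The \textbf{influence} of the motif is
\begin{equation}\label{eq:L}
L_\mu=\max_{U\neq\emptyset}\ \max_{x\in\{0,1\}^U}\ \sum_{\bv:\,U\subseteq S(\bv)}\mu(\tG^{x},\bv).
\end{equation}
For $M_0=\emptyset$, this is the largest expected derivative that appears in the concentration inequality of Kim and Vu~\cite{kimvu}.

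For $N\ge k$ we always have $1\le L_\mu\le k^2N^{k-2}$. If $\mu$ is connected and all expected degrees are at most $\Delta$, where $\Delta\ge1$, then $L_\mu\le k^k\Delta^{k-2}$. To see this, choose the positions of the nodes of $U$, of which there are at least two, and attach the remaining nodes one at a time along required links.

\section{Representative Graphs for Mixture Models}

Our main result applies to every weighted graph, and so to $\tG_{\bz}$ for every decoder and every $\bz$.

\begin{theorem}\label{thm:main}
For each $k\ge2$ there is a constant $R_k$ such that every weighted graph $\tG$ on $N\ge k$ nodes generates, with positive probability, a graph $G$ with
\begin{equation}\label{eq:rep}
|\phi_\mu(G)-\phi_\mu(\tG)|\le R_kL_\mu\quad\text{for all motifs $\mu$ of arity at most $k$.}
\end{equation}
Up to factors that depend only on $k$, the probability of \eqref{eq:rep} is $\det(\mathrm{Id}+\Sigma)^{-1/2}$, where $\Sigma$ is the covariance matrix of the normalized counts $\phi_\mu/L_\mu$. In particular it is at least $N^{-O_k(1)}$.
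\end{theorem}

Table~\ref{tab} gives examples. For fixed $k$, all quantities in \eqref{eq:rep} can be computed in polynomial time. Rejection sampling therefore draws exactly from the model conditioned on \eqref{eq:rep}, in expected polynomial time. The conditioned model has relative entropy $O_k(\log N)$ with respect to the original one.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Model and motif of arity $k$ & Random sample & Theorem~\ref{thm:main}\\
\midrule
Any model, any motif & $N^{k-1}$ & $N^{k-2}$\\
Expected degrees $\le\Delta$, connected motif & $\sqrt N\,\Delta^{k-3/2}$ & $\Delta^{k-2}$\\
$G(N,p)$, triangle & $\sqrt{N^3p^3(1+Np^2)}$ & $1+Np^2$\\
\bottomrule
\end{tabular}
\caption{Error bounds for a motif count, up to factors depending on $k$.}\label{tab}
\end{table}

The factor $R_k$ cannot be replaced by one that tends to zero, even for a favourable choice of $N$ and of link probabilities up to $1/2$.

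\begin{proposition}\label{prop:lower}
Let $N\ge4$. Suppose that all weights of $\tG$ are at most $1/2$ and that their sum is at least $1$. Then for every graph $G$ on $V$, some motif of arity at most $4$ has $|\phi_\mu(G)-\phi_\mu(\tG)|\ge L_\mu/16$.
\end{proposition}

\paragraph{Polynomial View}
Theorem~\ref{thm:main} follows from a statement about any finite family $X=(X_j)_{j\in I}$ of independent random variables. Say that a statistic has \textbf{order $d$ and influence at most $\ell$} if it can be written as a constant plus $\sum_{1\le|S|\le d}h_S(X_S)$, where the $h_S$ are real measurable functions and
\begin{equation}\label{eq:inf}
\sum_{S\supseteq U}E\,|h_S(x_U,X_{S\setminus U})|\le\ell
\quad\text{for all $\emptyset\ne U\subseteq I$ and all values $x_U$.}
\end{equation}
We write $\|\cdot\|$ for the maximum norm on $\mathbb R^m$.

\begin{theorem}\label{thm:poly}
Let $f=(f_1,\dots,f_m)$ consist of statistics of order $d$, influence at most $1$ and mean $0$. Let $\zeta$ be a centered Gaussian vector with the same covariance matrix $\Sigma$, and put $\gamma_R=\det(\mathrm{Id}+\Sigma/R^2)^{-1/2}$. The following hold for all $R\ge1$, with implied constants that depend only on $m$ and $d$.
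\begin{enumerate}
\item[(a)] $P(\|f\|\le R)=\bigl(1+O(R^{-1/(m+3)})\bigr)P(\|\zeta\|\le R)$, and $P(\|\zeta\|\le R)=\Theta(\gamma_R)$.
\item[(b)] There is a coupling of $f$ and $\zeta$ with $P(\|f-\zeta\|>R)=O(R^{-1/2})$.
\item[(c)] If $m=1$ and $\Sigma=\sigma^2>0$, then $\sup_t|P(f\le t)-P(\zeta\le t)|=O(1/\sigma)$.
\end{enumerate}
\end{theorem}

The matrix $\Sigma$ may be singular, and the window $R$ may stay fixed while the eigenvalues of $\Sigma$ grow at different rates. Bounded differences alone would not suffice. If $s$ is a sum of $n$ random signs, then one sign changes $\sqrt n\,(\cos(s/\sqrt n),\sin(s/\sqrt n))$ by at most $2$, yet the mean of this vector is at distance of order $\sqrt n$ from all of its values.

Part (b) says that the vector of motif counts is Gaussian up to the influence of boundedly many links. For sums of independent vectors, a stronger bound is due to Zaitsev~\cite{zaitsev}. Part (c) shows that the normal approximation to the $z$-score of $\sum_\mu c_\mu\phi_\mu$ has error $O_k(\sum_\mu|c_\mu|L_\mu/\sigma)$, where $\sigma$ is its standard deviation. For a subgraph count in $G(N,p)$ such rates are known~\cite{bkr,privault}.

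\section{Conditional vs.\ Unconditional Counts}

In a graphon model we can also average over the node embeddings. The \textbf{motif density} $t_\mu(W)$ is the probability that a fixed tuple of distinct nodes is an instance of $\mu$. For a mixture of graphon models it is the average of $t_\mu(W)$.

The \textbf{rank} of $W$ is its rank as an integral operator. A $q$-block model has rank at most $q$, and so does a bilinear decoder $W(x,y)=x^{\top}By$ with embeddings in $\mathbb R^q$. Sampling $q$ nodes gives a $q$-block model whose motif densities have error $O(q^{-1/2})$~\cite{lovasz}. The optimal rate is $1/q$.

\begin{theorem}\label{thm:blocks}
Let $k\ge4$. There are a constant $C_k$ and an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every graphon model $W$ and $N\ge k$, some graph $G$ on $N$ nodes has $|\phi_\mu(G)-E[\phi_\mu]|\le C_kN^{j-1}$ for every motif of arity $j\le k$. If $\Delta\ge1$ and $N\,E[W(x,z_u)]\le\Delta$ for all $x$, then $G$ can be chosen so that the error is also at most $C_k\Delta^{j-1}$ for connected motifs.
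\item[(b)] For every $W$ and $q$, some $q$-block model matches all densities $t_\mu(W)$ of arity at most $k$ to within $C_k/q$.
\item[(c)] For every $q$ there is a $W$ such that no mixture of graphon models of rank at most $q$ matches all densities $t_\mu(W)$ of arity at most $4$ to within $c/q$.
\end{enumerate}
\end{theorem}

The proof of (c) uses the signed triangle statistic of high-dimensional geometric graphs~\cite{bubeck}. Triangle counts were used to bound the rank of sparse embeddings in~\cite{seshadhri}.

\section{Conclusion}

Given the latent variables, the expected motif counts of a mixture model are the counts of one of its possible outputs, up to the influence of boundedly many links. This holds at every density and for every decoder, and such outputs are about as frequent as a Gaussian calculation predicts. For graphon models, the same principle determines the number of latent states needed for a given accuracy. We have not estimated how the constants grow with $k$, so we make no claim that rejection sampling is fast in practice. Our method also needs a bounded number of statistics, and does not cover the motif counts at every individual node.

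\section*{Proof of Theorem~\ref{thm:poly}.}

The letter $C$ denotes constants that depend only on $m$, $d$ and the fixed parameters $b,r,w,d',A$ below. They never depend on $I$ or on the distribution of $X$.

In Lemmas~\ref{lem:cluster}--\ref{lem:cf}, $g$ is a statistic of order $d$, influence at most $\ell$, mean $0$ and variance $\nu$. Its Hoeffding decomposition~\cite[Chapter~8]{odonnell} is $g=\sum_{1\le|S|\le d}g_S(X_S)$, where
\[
g_S(x_S)=\sum_{T\supseteq S}\sum_{B\subseteq S}(-1)^{|S\setminus B|}E\,h_T(x_B,X_{T\setminus B}).
\]
Integrating $g_S$ over any one of its variables gives $0$, and $\nu=\sum_SE[g_S^2]$.

For $B_0\subseteq U\subseteq T$, there are $3^{|T\setminus U|}$ pairs $(S,B)$ with $U\subseteq S\subseteq T$, $B\subseteq S$ and $B\cap U=B_0$. Hence, for $U\ne\emptyset$,
\begin{equation}\label{eq:hoeff}
\sum_{S\supseteq U}E|g_S(x_U,X_{S\setminus U})|
\le3^{d-|U|}\sum_{B_0\subseteq U}\sum_{T\supseteq U}E|h_T(x_{B_0},X_{T\setminus B_0})|\le3^d\ell .
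\end{equation}
The last step averages \eqref{eq:inf} over the variables in $U\setminus B_0$.

\subsection*{Step 1: Cumulants}

Take $b$ independent copies $X^1,\dots,X^b$ of $X$. A \emph{marked set} $\alpha$ is a set $S$ with $1\le|S|\le d$ together with a map $\tau:S\to\{1,\dots,b\}$. Put $g_\alpha=g_S\bigl((X_j^{\tau(j)})_{j\in S}\bigr)$. A sequence $(\alpha_1,\dots,\alpha_r)$ with underlying sets $S_1,\dots,S_r$ is a \emph{cluster} if the intersection graph of these sets is connected and every index in their union lies in at least two of them.

\begin{lemma}\label{lem:cluster}
For $r\ge2$, the sum of $E|g_{\alpha_1}\cdots g_{\alpha_r}|$ over all clusters is at most $C\ell^{r-2}\nu$.
\end{lemma}

\begin{proof}
For each cluster, choose two leaves $a,a'$ of a spanning tree of the intersection graph. Deleting either one leaves a connected graph. Apply $|g_{\alpha_a}g_{\alpha_{a'}}|\le\frac12(g_{\alpha_a}^2+g_{\alpha_{a'}}^2)$. In each of the two resulting terms, one factor is squared and one is absent. After renumbering, at the cost of a factor $C$, it suffices to sum
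\[
E\bigl[g_{\alpha_1}^2\,|g_{\alpha_2}\cdots g_{\alpha_{r-1}}|\bigr]
\]
over clusters in which $S_a$ meets $K_a=S_1\cup\dots\cup S_{a-1}$ for $2\le a\le r-1$.

Every index is covered twice, so $S_r$ is contained in the union of the other sets. Thus there are at most $C$ choices of $\alpha_r$ once the others are given. Now sum over $\alpha_{r-1},\dots,\alpha_2$ in this order. At step $a$, condition on all copies of the variables indexed by $K_a$. This fixes the earlier factors. There are at most $C$ choices of $U=S_a\cap K_a$ and of the marks, so by \eqref{eq:hoeff} the conditional expectations of $|g_{\alpha_a}|$ sum to at most $C\ell$. Finally, $\sum_{\alpha_1}E[g_{\alpha_1}^2]\le b^d\nu$.
\end{proof}

Let $X'$ be an independent copy of $X$. Let $X^{(j)}$ be $X$ with $X_j$ replaced by $X_j'$, and write $D_jF=F(X)-F(X^{(j)})$. Define $\bar g=\sum_Sg_S/|S|$ and, for $s=2,3,4$,
\[
Y_s=\sum_j(D_jg)^s,\qquad \bar Y_s=\sum_j(D_j\bar g)(D_jg)^{s-1}.
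\]
For bounded $F$ we have $\frac12E[D_jg_S\,D_jF]=E[g_SF]$ if $j\in S$, and $D_jg_S=0$ otherwise. Therefore
\begin{equation}\label{eq:ibp}
E[gF]=\tfrac12\sum_jE[D_j\bar g\,D_jF],\qquad E[\bar Y_2]=2\nu,\qquad E[Y_2]\ge2\nu .
\end{equation}

\begin{lemma}\label{lem:cum}
The cumulants satisfy $|\kappa_r(g)|\le C\ell^{r-2}\nu$ for $r\ge2$, and $|\kappa_r(Y_s)|,|\kappa_r(\bar Y_s)|\le C\ell^{rs-2}\nu$ for $r\ge1$.
\end{lemma}

\begin{proof}
Expand $Y_s=\sum_j\sum_{S_1,\dots,S_s\ni j}D_jg_{S_1}\cdots D_jg_{S_s}$. By multilinearity, $\kappa_r(Y_s)$ is a sum of joint cumulants of $r$ such products, which involve $rs$ sets in all. A joint cumulant is a fixed linear combination of products of joint moments, indexed by the partitions of $\{1,\dots,r\}$.

If the intersection graph of the $rs$ sets is disconnected, the $r$ products split into two independent families, and the joint cumulant is $0$. Suppose next that some index lies in only one of the sets. Since $s\ge2$, it is not one of the indices at which a difference is taken. Integrating over its variable shows that every product of moments is $0$.

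In the remaining case, write each product of moments as a single expectation, using a separate copy of $(X,X')$ for each moment, and expand the differences. This gives at most $C$ terms $\pm E[g_{\alpha_1}\cdots g_{\alpha_{rs}}]$ that come from clusters, with $b=2r$. Given the sets, there are at most $d^r$ choices of the indices $j$. Lemma~\ref{lem:cluster} now gives the bound. For $\bar Y_s$ there are only additional factors $1/|S|\le1$. For $g$ the same argument applies to the joint cumulants of $g_{S_1},\dots,g_{S_r}$.
\end{proof}

In particular $E[Y_4]\le C\ell^2\nu$. Fix $c_0=c_0(d)\in(0,1]$ so that $\ell\le c_0$ implies $E[Y_4]\le\nu$. A central moment of order $2w$ is a sum of products of at most $w$ cumulants, each of order at least $2$. So if $\ell\le1\le\nu$, then for every positive integer $w$,
\begin{equation}\label{eq:mom}
E[g^{2w}]\le C\nu^w,\qquad E[(Y_s-E[Y_s])^{2w}]\le C\nu^w .
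\end{equation}

\subsection*{Step 2: The characteristic function}

We use the hypercontractive inequality~\cite[Chapter~9]{odonnell}: a real polynomial $F$ of degree $d$ in independent uniform signs satisfies $\|F\|_p\le(p-1)^{d/2}\|F\|_2$ for $p\ge2$. The Taylor expansion around a linear part in the next proof follows an idea of Berkowitz~\cite{berkowitz}.

\begin{lemma}\label{lem:decay}
Let $\ell\le c_0$ and $A>0$. Let $F$ be a sum of bounded real functions, each depending on at most $d'$ of the variables $X_j$. Then $|E[Fe^{\ii g}]|\le C\|F\|_2(1+\nu)^{-A}$.
\end{lemma}

\begin{proof}
We may assume $\nu\ge1$. Take independent copies $X^+,X^-$ and independent uniform signs $\xi_j$, and realize $X,X'$ as $X_j=X_j^{\xi_j}$ and $X_j'=X_j^{-\xi_j}$. Given $X^\pm$, the functions $g$ and $F$ are multilinear polynomials in $\xi$ of degrees at most $d$ and $d'$. Write $g=\sum_S\hat g(S)\prod_{j\in S}\xi_j$. Let $\partial_j$ be the derivative in $\xi_j$, so that $|\partial_jg|=|D_jg|/2$. We write $E_\xi$ and $P_\xi$ for averages over the signs alone. The conditional variance $\nu^*=\sum_{S\neq\emptyset}\hat g(S)^2$ is at most $E_\xi[g^2]$. Hence $E[(\nu^*)^w]\le C\nu^w$ by \eqref{eq:mom}.

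For $T\subseteq I$, split the monomials of $g$ according to whether $|S\cap T|$ is $0$, $1$, or larger:
\[
g=g_0+\sum_{j\in T}a_j\xi_j+Q .
\]
Here $g_0$ and the $a_j$ do not depend on $\xi_T$. Put $B_T=\sum_{j\in T}\sin^2(\partial_jg)$.

\emph{Choice of $T$.} Since $\sin^2t\ge t^2-t^4/3$, we have $B_I\ge Y_2/4-Y_4/48$. By \eqref{eq:ibp} and \eqref{eq:mom}, outside an event of probability $C\nu^{-w}$ we have $Y_2\ge3\nu/2$ and $Y_4\le6\nu$, and so $B_I\ge\nu/4$.

For the moment, let $T$ contain each index independently with probability $\nu^{-2/3}$. Given $X^\pm$ and $\xi$ with $B_I\ge\nu/4$, the Chernoff bound shows that $B_T<\nu^{1/3}/8$ has probability at most $\exp(-\nu^{1/3}/32)$. Let $\pi(T)=P_\xi(B_T<\nu^{1/3}/8)$, and let $\bar\pi$ be its average over $T$. We have shown that $E[\bar\pi]\le C\nu^{-w}$. The average of $E_\xi[Q^2]$ over $T$ is at most $d^2\nu^{-4/3}\nu^*$. By Markov's inequality, for each value of $X^\pm$ some set $T$ satisfies both
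\[
\pi(T)\le3\bar\pi\qquad\text{and}\qquad E_\xi[Q^2]\le3d^2\nu^{-4/3}\nu^* .
\]
From now on $T$ is the first such set in a fixed order. It depends on $X^\pm$, but not on $\xi$ or $w$.

Put $\Gamma=\sum_{j\in T}(\partial_jQ)^2$. By hypercontractivity in $\xi$ and the triangle inequality, both $(E_\xi[Q^{2w}])^{1/w}$ and $(E_\xi[\Gamma^w])^{1/w}$ are at most $CE_\xi[Q^2]$. Therefore, for every $w$,
\begin{equation}\label{eq:Q}
E[Q^{2w}]+E[\Gamma^w]\le C\nu^{-w/3}.
\end{equation}
For $j\in T$ we have $\partial_jg=a_j+\partial_jQ$, so $\sum_{j\in T}\sin^2a_j\ge B_T/2-\Gamma$. Thus the event
\[
\mathcal E=\Bigl\{\sum_{j\in T}\sin^2a_j\ge\nu^{1/3}/16-1\Bigr\}
\]
fails with probability at most $C\nu^{-w/3}$. This event does not depend on $\xi_T$.

\emph{Averaging over $\xi_T$.} Let $\Pi$ be the Taylor polynomial of $e^{\ii t}$ of degree $w-1$, so that $|e^{\ii Q}-\Pi(Q)|\le|Q|^w$. Put $\Lambda=\prod_{j\in T}(\cos a_j+\ii\xi_j\sin a_j)$. Cauchy--Schwarz and \eqref{eq:Q} give
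\begin{equation}\label{eq:split}
|E[Fe^{\ii g}]|\le C\|F\|_2\,\nu^{-w/6}+E\bigl[1_{\mathcal E}\,\bigl|E_{\xi_T}[F\,\Pi(Q)\,\Lambda]\bigr|\bigr].
\end{equation}
The polynomial $F\,\Pi(Q)$ has degree at most $d''=d'+dw$ in $\xi_T$. So only the part of $\Lambda$ of degree at most $d''$ contributes. On $\mathcal E$, the squared norm of that part is
\[
\sum_{S\subseteq T,\ |S|\le d''}\ \prod_{j\in S}\sin^2a_j\prod_{j\in T\setminus S}\cos^2a_j
\le2^{d''}\prod_{j\in T}\bigl(1-\tfrac12\sin^2a_j\bigr)\le Ce^{-\nu^{1/3}/32}.
\]
With norms taken over $\xi_T$ only, H\"older's inequality and hypercontractivity give $\|F\,\Pi(Q)\|_2\le C\|F\|_2\|\Pi(Q)\|_4$. By Cauchy--Schwarz and \eqref{eq:Q}, the expectation of this bound is at most $C(E[F^2])^{1/2}$. So the last term of \eqref{eq:split} is at most $C\|F\|_2e^{-\nu^{1/3}/64}$. Take $w\ge6A$.
\end{proof}

The next lemma combines this decay with the differential equation of the Stein--Tikhomirov method~\cite{tikhomirov}.

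\begin{lemma}\label{lem:cf}
If $\ell\le c_0$ and $A>0$, then $|E[e^{\ii g}]-e^{-\nu/2}|\le C\ell\,(1+\nu)^{-A}$.
\end{lemma}

\begin{proof}
For $0\le t\le1$ let $\varphi(t)=E[e^{\ii tg}]$. We have
\[
D_je^{\ii tg}=e^{\ii tg}\bigl(1-e^{-\ii tD_jg}\bigr)=e^{\ii tg}\bigl(\ii tD_jg+\tfrac{t^2}2(D_jg)^2+O(|D_jg|^3)\bigr).
\]
By \eqref{eq:hoeff}, $\bar g$ has influence at most $3^d\ell$, and its variance is at most $\nu$. Lemma~\ref{lem:cum}, applied to $g$ and to $\bar g$, gives
\[
\sum_jE\bigl[|D_j\bar g|\,|D_jg|^3\bigr]\le\sum_jE\bigl[(D_j\bar g)^4+(D_jg)^4\bigr]\le C\ell^2\nu .
\]
Since $\varphi'(t)=\ii E[ge^{\ii tg}]$, identity \eqref{eq:ibp} yields
\[
\varphi'(t)+t\nu\varphi(t)=-\tfrac t2E[(\bar Y_2-2\nu)e^{\ii tg}]+\tfrac{\ii t^2}4E[\bar Y_3e^{\ii tg}]+O(\ell^2\nu).
\]
By Lemma~\ref{lem:cum}, $\|\bar Y_2-2\nu\|_2\le C\ell\sqrt\nu$ and $\|\bar Y_3\|_2\le C(\ell\nu+\ell^2\sqrt\nu)$. Hence $t\|\bar Y_2-2\nu\|_2+t^2\|\bar Y_3\|_2\le C\ell(1+t^2\nu)$. Averaging $\bar Y_2-2\nu$ and $\bar Y_3$ over $X'$ does not increase their norms, and turns them into sums of functions of at most $3d$ variables. Lemma~\ref{lem:decay}, applied to $tg$ with exponent $A+1$, gives
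\[
|\varphi'(t)+t\nu\varphi(t)|\le C\ell(1+t^2\nu)^{-A}+C\ell^2\nu .
\]
Multiply by $e^{-\nu(1-t^2)/2}$ and integrate over $[0,1]$. For the first term, split the integral at $t=1/2$. For the second, use $1-t^2\ge1-t$. The result is
\[
|\varphi(1)-e^{-\nu/2}|\le C\ell(1+\nu)^{-A}+C\ell^2 .
\]
This proves the lemma if $\ell\le(1+\nu)^{-A}$. Otherwise, Lemma~\ref{lem:decay} with $F=1$ and exponent $2A$ gives $|\varphi(1)|+e^{-\nu/2}\le C(1+\nu)^{-2A}\le C\ell(1+\nu)^{-A}$.
\end{proof}

\subsection*{Step 3: Fourier inversion}

Let $|\theta|$ denote the $1$-norm of $\theta\in\mathbb R^m$. The statistic $\theta\cdot f$ has influence at most $|\theta|$ and variance $\theta^{\top}\Sigma\theta$. By Lemma~\ref{lem:cf},
\begin{equation}\label{eq:cf}
|E[e^{\ii\theta\cdot f}]-E[e^{\ii\theta\cdot\zeta}]|\le C|\theta|\,(1+\theta^{\top}\Sigma\theta)^{-m-1}\qquad\text{for }|\theta|\le c_0 .
\end{equation}
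Also $(1+R|\theta|)^2(1+\theta^{\top}\Sigma\theta)\ge1+\theta^{\top}(R^2\mathrm{Id}+\Sigma)\theta$, so a linear change of variables gives
\begin{equation}\label{eq:int}
\int_{\mathbb R^m}(1+R|\theta|)^{-m-1}(1+\theta^{\top}\Sigma\theta)^{-m-1}\,d\theta\le CR^{-m}\gamma_R .
\end{equation}

Fix a nonzero, smooth, even function $\psi\ge0$ supported in $\{|\theta|\le c_0/2\}$. Let $\Xi$ be independent of $f$ and $\zeta$, with density proportional to $\hat\psi^2$. All moments of $\Xi$ are finite, and its characteristic function vanishes for $|\theta|>c_0$. Its density is bounded below on $[-2,2]^m$, because $|\theta\cdot x|\le1$ for such $x$ and for $\theta$ in the support of $\psi$.

Let $p_R$ and $p_R^*$ be the densities of $f+R\Xi$ and $\zeta+R\Xi$. Fourier inversion, \eqref{eq:cf} and \eqref{eq:int} give, at every point,
\begin{equation}\label{eq:dens}
p_R+p_R^*\le CR^{-m}\gamma_R,\qquad |p_R-p_R^*|\le CR^{-m-1}\gamma_R .
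\end{equation}
The lower bound on the density of $\Xi$ shows that $P(\|f-y\|\le2R)\le CR^mp_R(y)$, and likewise for $\zeta$. So for all $y$,
\begin{equation}\label{eq:anti}
P(\|f-y\|\le2R)+P(\|\zeta-y\|\le2R)\le C\gamma_R .
\end{equation}

\paragraph{Part (a)}
The cube $[-R,R]^m$ contains a centered cube of half-side $R/\sqrt m$ whose axes are eigenvectors of $\Sigma$. The coordinates of $\zeta$ along these axes are independent, which gives $P(\|\zeta\|\le R)\ge\gamma_R/C$. The matching upper bound is in \eqref{eq:anti}.

Let $h$ be smooth and supported in $[-2,2]^m$, with all derivatives of orders $0,\dots,m+2$ bounded by $K$. Put $H(x)=h(x/R)$. Then
\[
|H(x+y)-H(x)|\le CK\,\frac{\|y\|}R\bigl(1_{\|x\|\le2R}+1_{\|x+y\|\le2R}\bigr).
\]
By \eqref{eq:anti}, adding $\Xi$ to $f$ or to $\zeta$ changes the expectation of $H$ by at most $CK\gamma_R/R$. Moreover $|\hat H(\theta)|\le CKR^m(1+R|\theta|)^{-m-2}$. Fourier inversion, \eqref{eq:cf} and \eqref{eq:int} then give $|E[H(f+\Xi)]-E[H(\zeta+\Xi)]|\le CK\gamma_R/R$. Altogether,
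\[
|E[H(f)]-E[H(\zeta)]|\le CK\gamma_R/R .
\]
For $0<\delta\le1/2$, choose one function $h$ between the indicators of $\|x\|\le1-\delta$ and $\|x\|\le1$, and another between those of $\|x\|\le1$ and $\|x\|\le1+\delta$. We can take $K=C\delta^{-m-2}$. The density of $\zeta$ on its supporting subspace decreases along rays, so $P(\|\zeta\|\le\lambda t)\le\lambda^mP(\|\zeta\|\le t)$ for $\lambda\ge1$ and $t>0$. Hence
\[
|P(\|f\|\le R)-P(\|\zeta\|\le R)|\le C(\delta+\delta^{-m-2}/R)\,\gamma_R .
\]
Take $\delta=\frac12R^{-1/(m+3)}$.

\paragraph{Part (b)}
We may assume $R\ge4$. Put $t=R^{1/(2m+2)}$ and $\rho=R/(2t)\ge1$. The ellipsoid $\{y:y^{\top}(\rho^2\mathrm{Id}+\Sigma)^{-1}y\le t^2\}$ has volume $Ct^m\rho^m/\gamma_\rho$. By Markov's inequality for the moment of order $m+1$, the vector $\zeta+\rho\Xi$ lies outside it with probability at most $Ct^{-m-1}$. So by \eqref{eq:dens}, the total variation distance between $f+\rho\Xi$ and $\zeta+\rho\Xi$ is
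\[
\int(p^*_\rho-p_\rho)_+\le Ct^m/\rho+Ct^{-m-1}\le CR^{-1/2}.
\]
We can therefore couple $(f,\Xi)$ with a copy $(\zeta,\Xi')$ of $(\zeta,\Xi)$ so that $f+\rho\Xi=\zeta+\rho\Xi'$ outside an event of probability $CR^{-1/2}$. Outside a further event of probability $Ct^{-m-1}$ we have $\|\Xi\|,\|\Xi'\|\le t$, and then $\|f-\zeta\|\le2t\rho=R$.

\paragraph{Part (c)}
Esseen's inequality~\cite[Section~XVI.3]{feller} states that, for any $T>0$, the supremum in (c) is at most
\[
\int_{-T}^{T}\bigl|E[e^{\ii tf/\sigma}]-e^{-t^2/2}\bigr|\,\frac{dt}{|t|}+\frac CT .
\]
Take $T=c_0\sigma$. By \eqref{eq:cf}, the integrand is at most $C\sigma^{-1}(1+t^2)^{-2}$. \qed

\section*{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the variables $X_j$ be the link indicators, and put $h_S=\sum_{\bv:\,S(\bv)=S}\mu(G,\bv)$. The left side of \eqref{eq:inf} is then the sum in \eqref{eq:L}. So $f_\mu=(\phi_\mu(G)-\phi_\mu(\tG))/L_\mu$ has order $\binom k2$, influence at most $1$ and mean $0$. The number $m$ of motifs of arity at most $k$ depends only on $k$.

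Choose $R_k\ge1$ so that the relative error in Theorem~\ref{thm:poly}(a) is at most $1/2$. Then \eqref{eq:rep} has probability $\Theta(\gamma_{R_k})$, and $\gamma_1\le\gamma_{R_k}\le R_k^m\gamma_1$. Since $L_\mu\ge1$, the entries of $\Sigma$ are at most $N^{2k}$ in absolute value, so $\gamma_1\ge N^{-O_k(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $e$ count the links, $a$ the pairs of links that share a node, and $b$ the pairs of disjoint links. Then $2e$, $2a$ and $8b$ are motif counts of arities $2$, $3$ and $4$. Every graph satisfies $e^2=e+2a+2b$. Put $M=E[e]\ge1$. After the same rescaling, the influence of $e$ is $1$, and those of $a$ and $b$ are at most $M$.

Suppose that each of the three errors of $G$ is at most $\varepsilon\le1$ times the influence. Then
\begin{align*}
M/2\le\operatorname{Var}(e)&=\bigl(E[e^2]-e(G)^2\bigr)+\bigl(e(G)^2-M^2\bigr)\\
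&\le\varepsilon(1+4M)+\varepsilon(2M+1)\le8\varepsilon M .
\end{align*}
Hence $\varepsilon\ge1/16$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:blocks}.}

\paragraph{Part (a)}
Use the embeddings $z_u$, together with independent uniform variables $\eta_{uv}\in[0,1]$, as the family $X$. The link $uv$ is present when $\eta_{uv}<W(z_u,z_v)$. For a motif of arity $j$, group the tuples by their node set. Each group contributes a function of the $j+\binom j2$ variables on that node set. Each variable is involved in at most $jN^{j-1}$ tuples, which bounds the influence.

Now suppose that the motif is connected and the degree bound holds. A nonempty set $U$ of variables mentions at least one node. There are at most $j^j$ ways to choose the positions of the mentioned nodes. Order the other positions so that each has a required link to a position that is earlier or already filled, and drop all other constraints. Sum over the nodes in these positions, and integrate over their variables, in reverse order. Each position contributes a factor of at most $\Delta$. So the influence is at most $j^j\Delta^{j-1}$.

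Divide each centered count by the best of these bounds that applies to it, and use Theorem~\ref{thm:poly}(a) with a large constant $R$.

\paragraph{Part (b)}
We may assume $q\ge k$. Take $G$ from (a) with $N=q$. Let $W_G$ be the model with $q$ equally likely blocks whose link probabilities are the adjacency matrix of $G$. A uniform $j$-tuple of blocks has a repetition with probability at most $\binom j2/q$. So $t_\mu(W_G)$ is within $\binom j2/q$ of $\phi_\mu(G)/(q(q-1)\cdots(q-j+1))$. By (a), this ratio is within $O_k(1/q)$ of $t_\mu(W)$.

\paragraph{Part (c)}
For $j=3,4$, let $s_j(W)$ be the sum of the $j$th powers of the eigenvalues of the kernel $2W-1$. It equals the expected product of $W-(1-W)$ over the links of a $j$-cycle. Thus it is a signed sum of at most $16$ motif densities. If $W$ has rank at most $q$, then $2W-1$ has rank at most $q+1$, and H\"older's inequality gives
\begin{equation}\label{eq:rank}
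s_3\le(q+1)^{1/4}s_4^{3/4}.
\end{equation}
By concavity, \eqref{eq:rank} also holds for mixtures of such models.

As the target, take uniform embeddings in $\{-1,1\}^n$ and $2W(x,y)-1=\sin(\langle x,y\rangle/\sqrt n)$. Put $\alpha=\cos(n^{-1/2})$ and $\beta=\sin(n^{-1/2})$. The kernel $2W-1$ is the imaginary part of $\prod_{a=1}^n(\alpha+\ii\beta x_ay_a)$. Its nonzero eigenvalues are therefore $(-1)^{(r-1)/2}\alpha^{n-r}\beta^r$ for odd $r$, with multiplicity $\binom nr$. Hence
\[
s_3(W)=\operatorname{Im}\,(\alpha^3+\ii\beta^3)^n=\bigl(e^{-3/2}+o(1)\bigr)n^{-1/2}.
\]
Each squared eigenvalue is at most $\beta^2\le1/n$, and the squared eigenvalues sum to at most $1$. So $s_4(W)\le1/n$.

Suppose that a mixture of models of rank at most $q$ matches all densities of arity at most $4$ to within $1/n$. For large $n$ it has $s_3\ge\frac15n^{-1/2}$ and $s_4\le17/n$. Then \eqref{eq:rank} gives $q+1\ge n/(5^4\cdot17^3)$. This is impossible for $n=Kq$ when $K$ is a sufficiently large absolute constant. Take $c=1/K$. \qed

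\begin{thebibliography}{99}

\bibitem{bkr} A.~D. Barbour, M.~Karo\'nski, and A.~Ruci\'nski. A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory Ser. B}, 47, 1989.

\bibitem{beck} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3, 1981.

\bibitem{berkowitz} R.~Berkowitz. A quantitative local limit theorem for triangles in random graphs. arXiv preprint, 2016.

\bibitem{bubeck} S.~Bubeck, J.~Ding, R.~Eldan, and M.~Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 49, 2016.

\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, 2nd edition, 1971.

\bibitem{janson} S.~Janson and J.~Kratochv\'il. Proportional graphs. \emph{Random Structures Algorithms}, 2, 1991.

\bibitem{kimvu} J.~H. Kim and V.~H. Vu. Concentration of multivariate polynomials and its applications. \emph{Combinatorica}, 20, 2000.

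\bibitem{lovasz} L.~Lov\'asz and B.~Szegedy. Limits of dense graph sequences. \emph{J. Combin. Theory Ser. B}, 96, 2006.

\bibitem{milo} R.~Milo, S.~Shen-Orr, S.~Itzkovitz, N.~Kashtan, D.~Chklovskii, and U.~Alon. Network motifs: simple building blocks of complex networks. \emph{Science}, 298, 2002.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{orbanz} P.~Orbanz and D.~M. Roy. Bayesian models of graphs, arrays and other exchangeable random structures. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 37, 2015.

\bibitem{parchas} P.~Parchas, F.~Gullo, D.~Papadias, and F.~Bonchi. The pursuit of a good possible world: extracting representative instances of uncertain graphs. In \emph{SIGMOD}, 2014.

\bibitem{privault} N.~Privault and G.~Serafin. Normal approximation for sums of weighted $U$-statistics: application to Kolmogorov bounds in random subgraph counting. \emph{Bernoulli}, 26, 2020.

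\bibitem{ssz} A.~Sah, M.~Sawhney, and D.~G. Zhu. Local limit theorem for joint subgraph counts. arXiv preprint, 2024.

\bibitem{schein} H.~Schein. Exact realization of edge and induced three-vertex subgraph counts. arXiv:2610.30166, 2026.

\bibitem{schulte} O.~Schulte. Computing expected motif counts for exchangeable graph generative models. arXiv:2305.01089, 2023.

\bibitem{seshadhri} C.~Seshadhri, A.~Sharma, A.~Stolman, and A.~Goel. The impossibility of low-rank representations for triangle-rich complex networks. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.

\bibitem{song} S.~Song, Z.~Zou, and K.~Liu. Triangle-based representative possible worlds of uncertain graphs. In \emph{DASFAA}, 2016.

\bibitem{starr} R.~M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37, 1969.

\bibitem{tikhomirov} A.~N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.}, 25, 1980.

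\bibitem{zahirnia} K.~Zahirnia, O.~Schulte, P.~Naddaf, and K.~Li. Micro and macro level graph modeling for graph variational auto-encoders. arXiv:2210.16844, 2022.

\bibitem{zaitsev} A.~Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S.~N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields}, 74, 1987.

\end{thebibliography}

\end{document}
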